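# Relative-Error Inference for Prunable Queries on Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that a logical query is satisfied in a dense graphical model, such as a sigmoid belief network on $n$ nodes with arbitrary weights of order $1/n$. Call a query *prunable* if any list of partial assignments can be efficiently reduced to a short sublist without losing a satisfying completion. We prove that every prunable query has a fully polynomial randomized approximation scheme on dense networks, however rare the event and however deep the network. The same condition suffices on polytrees. Threshold DNFs with weights written in binary are prunable, so this settles both problems left open by Dworkin, Kearns and Xia. The algorithm rebuilds the network from nested random subnetworks, and uses no Markov chain or variational optimization.

## 1 Introduction

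Provable inference algorithms for tree-like models and for dense models rest on different principles. In a tree, little information crosses any edge, so messages can be passed. A dense network has no small separators, and one relies instead on the concentration of weighted sums (Kearns and Saul, 1998; 1999). Dworkin, Kearns and Xia (2014) asked which queries beyond marginals each kind of model can answer. They obtained relative error for DNFs on polytrees, and for threshold DNFs with small weights on trees. On dense networks they obtained only additive error, for monotone DNFs. They left threshold DNFs open on both polytrees and dense networks.

Relative error matters in their motivating example, the probability that one of several portfolios suffers a ruinous loss. That probability may be far below any available additive error. Conditioning on so rare an event also moves the weighted sums far from their means, which defeats the concentration argument.

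We show that one condition on the query gives relative error on both kinds of model. The condition involves no probabilities. It asks for a subroutine that discards redundant partial assignments, as a dynamic program for satisfiability would. It holds for threshold DNFs, exact cardinality constraints, parities of many conjunctions, disagreement between two ensembles of decision trees, and suitable combinations of these. In a precise sense, it holds whenever short messages suffice across every cut of the variables (Section 7).

Our main result, Theorem 2, is the dense case. After a low-rank part of the weights is removed, we split the nodes into two random halves, delete the edges between them, and double the remaining weights. This changes the log-probability of any fixed assignment by only $O(1)$, in the sense of exponential moments. Moreover, once one half is assigned, the other can be treated as a product distribution at a similar cost. Repeating the split $\log n$ times costs a polynomial factor, which importance weighting removes. Pruning keeps the number of weighted samples polynomial throughout.

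| | **Conjunction** | **DNF** | **Threshold DNF** | **Any prunable query** |
|---|---|---|---|---|
| **Tree** | exact | relative error | relative error, small weights | **Theorem 1** |
| **Polytree** | exact | relative error | open | **Theorem 1** |
| **Dense** | additive error | additive error, monotone only | open | **Theorem 2** |

Table 1: The first three columns give the guarantees in Dworkin et al. (2014). The last column contains all three, with relative error and binary weights.

### 1.1 Related Work

For dense Markov random fields, convex relaxations approximate the log-partition function to within an additive error that grows with $n$ (Risteski, 2016; Jain et al., 2019). The closest result to Theorem 2 is due to Koehler, Lee and Risteski (2022), who approximate to relative error the partition function of Ising models with a few outlying eigenvalues. They allow much stronger high-rank interactions than we do. Their method needs a quadratic log-density, however, and does not impose a query. We know of no earlier relative-error algorithm for threshold queries on dense belief networks.

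Our first step, separating the large singular values, follows Koehler et al. Predicting weighted sums from a random subset of the variables is standard in dense optimization (Arora et al., 1999; Mathieu and Schudy, 2008). Guerra and Toninelli (2002) compare a mean-field system with two rescaled subsystems. Our algorithm is a sequential Monte Carlo sampler in the sense of Del Moral et al. (2006). What is new is a comparison that loses only a polynomial factor under an arbitrary query, and its combination with pruning.

The tools of Sections 3–5 are largely familiar. Pruning is the method of representative sets (Fomin et al., 2016), which Lokshtanov et al. (2021) adapted to counting for disjointness constraints. Repeated pruning followed by subsampling appears in Varadarajan and Xiao (2012) and in Brakensiek and Guruswami (2025), who showed that non-redundancy governs sparsification. Arenas et al. (2021), Meel and de Colnet (2026) and Bhattacharyya et al. (2026) propagate samples through automata and circuits. Gopalan et al. (2010) handle a binary-weight threshold under small-width sources, and Karpinski and Luby (1993) handle sparse polynomials over GF(2) under the uniform distribution.

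## 2 Preliminaries

A *query* is a function $F:\{0,1\}^n\to\{0,1\}$, with $n\ge2$, that can be evaluated in time polynomial in its description length $|F|$. We write $P(F)$ for the probability that $F=1$ under $P$. A partial assignment $a\in\{0,1\}^A$ and a *completion* $y\in\{0,1\}^{[n]\setminus A}$ form a full assignment $(a,y)$.

A *table* on $A$ is a nonnegative function $\omega$ on $\{0,1\}^A$, stored as the list of its nonzero entries. We put $\omega(h)=\sum_a\omega(a)h(a)$. The operator, Frobenius and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$.

A *dense network* of strength $\tau\ge1$ is a distribution $P(x)\propto e^{H(x)}$ with

$$H(x)=\sum_{j=1}^n\ell_j\big(x_j,(\Theta x)_j\big),\qquad |\Theta_{ji}|\le\tau/n.$$

The derivative $\ell_j'$ in the second argument is bounded by 1 in absolute value and is 1-Lipschitz. Both $\ell_j$ and $\ell_j'$ are efficiently computable. We let $\beta$ bound all $|\ell_j(b,0)|$.

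For example, take any directed acyclic graph, and let $\Pr[x_j=1\mid\text{parents}]=f(b_j+(\Theta x)_j)$ with $f$ logistic. Then $\ell_j(1,z)=\ln f(b_j+z)$ and $\ell_j(0,z)=\ln(1-f(b_j+z))$. Any other transfer function is allowed if these logarithms have bounded first and second derivatives for $|z|\le\tau$: extend them linearly and rescale $\Theta$. This covers the layered networks of Kearns and Saul whose size is proportional to their fan-in. Dense Ising models are also included.

An *FPRAS* returns a value within a factor $1\pm\alpha$ of $P(F)$ with probability $1-\delta$, in time polynomial in the input size, $1/\alpha$ and $\log(1/\delta)$. By taking medians, it is enough to succeed with probability $3/4$. We describe our algorithms in real arithmetic. All table weights have polynomially bounded logarithms, and polynomially many bits of precision suffice.

## 3 General Algorithm

Apart from evaluating the query, we access it through one subroutine.

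**Definition 1 (Pruning).** A list $S'\subseteq S\subseteq\{0,1\}^A$ *represents* $S$ if, for every completion $y$,

$$\max_{a\in S'}F(a,y)=\max_{a\in S}F(a,y).$$

The query $F$ is *prunable with width $r$* if a polynomial-time subroutine **Prune** takes any $A\subseteq[n]$ and any nonempty $S\subseteq\{0,1\}^A$, and returns a nonempty list of at most $r$ entries that represents $S$.

Algorithm 1 turns Prune into an unbiased way of shortening a table.

**Algorithm 1** Thin$(\omega,\epsilon)$

1. Set $t=\lceil2/\epsilon^2\rceil$. Divide the entries into classes according to $\lfloor\log_2\omega(a)\rfloor$.
2. In each class, repeatedly apply Prune to the remaining entries and remove its output. This divides the class into layers $S_1,S_2,\dots$
3. Independently keep each $a\in S_i$ with probability $p_a=\min(1,t/i)$, and give it weight $\omega(a)/p_a$.

**Lemma 1.** *Let $\omega'$ be the output of* Thin$(\omega,\epsilon)$.

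1. *$\mathrm E\,\omega'(a)=\omega(a)$ for every $a$.*
2. *Let $\bar h(a)=\sum_yc(y)F(a,y)$ with $c\ge0$, and let $0\le h\le\bar h$. Then $\mathrm E|\omega'(h)-\omega(h)|\le\epsilon\,\omega(\bar h)$.*
3. *If there are $\kappa$ classes, the expected number of entries kept is at most $\kappa rt(n+1)$. No weight grows by a factor above $2^n$.*

The proofs of the lemmas are in the appendix. Note that Thin does not know $c$. In our applications, $c$ describes the part of the model that has not yet been processed.

Part 3 bounds sizes only in expectation. We abandon any run in which the total output of Thin exceeds 100 times the bound on its expectation. This adds $0.01$ to the failure probability, and we analyze the run without the cutoff.

## 4 Threshold DNFs and Other Queries

An *extended term* is a conjunction

$$[\,w\cdot x\ge q\,]\ \wedge\ [\,p(x)\ne0\,]\ \wedge\ [\,Vx\in\mathcal C\,]$$

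with the following parts.

- The integers $w_i$ and $q$ have any signs and are written in binary.
- The function $p$ is a linear combination of $m$ conjunctions of literals, over $\mathbb Q$ or a finite field.
- The matrix $V\in\mathbb Z^{d\times n}$ has entries at most $N$ in absolute value, and $\mathcal C$ is any efficiently decidable set.

An *extended DNF* is a disjunction of $k$ extended terms, with $d$ constant and $N$ polynomial. A threshold DNF is the case $p=1$, $d=0$. Over GF(2), the middle condition is a parity of conjunctions. Over $\mathbb Q$, it can say that two sums of decision trees differ.

**Lemma 2.**

1. *If $F$ is prunable with width $r$, then $F\wedge[Vx\in\mathcal C]$ is prunable with width $r(2nN+1)^d$.*
2. *Conjoining literals does not increase the width, and widths add under disjunction.*
3. *An extended DNF is prunable with width $km(2nN+1)^d$.*

## 5 Polytrees

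A *probabilistic circuit* has three kinds of gate. A leaf is a nonnegative function of one variable. A sum gate is a nonnegative combination of two gates on the same variables. A product gate multiplies two gates on disjoint variables. The last gate computes $P$.

Variable elimination converts a polytree with tabulated conditional probabilities, or any model of bounded treewidth, into such a circuit of polynomial size (Darwiche, 2003). We treat hidden nodes as variables that $F$ ignores.

**Theorem 1.** *Let $P$ be given by a probabilistic circuit, and let $F$ be prunable with polynomial width. Then $P(F)$ has an FPRAS.*

*Proof.* Visit the $s$ gates in topological order. At each gate, form its table from the stored tables of its children, apply Thin with $\epsilon=\alpha/(10s)$, and store the result. Return $\omega(F)$ for the last table.

Let $P_j$ be the function computed when the first $j$ gates are replaced by their stored tables, and let $Y_j=\sum_xF(x)P_j(x)$. Then $Y_0=P(F)$, and $Y_s$ is the output.

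Fix the first $j-1$ tables, and put an arbitrary table $\omega$ at gate $j$, whose variable set is $A$. At most one child of any product gate can depend on $\omega$, and the other child then involves no variable of $A$. By induction on the gates, the circuit computes $\omega(a)c(y)+c'(a,y)$ for some $c,c'\ge0$ that do not depend on $\omega$. Lemma 1 therefore gives $\mathrm EY_j=\mathrm EY_{j-1}$ and

$$\mathrm E|Y_j-Y_{j-1}|\le\epsilon\,\mathrm EY_{j-1}=\epsilon P(F).$$

Summing over $j$ and using Markov's inequality, the error exceeds $\alpha P(F)$ with probability at most $0.1$.

If the circuit's constants have $b$ bits in total, all nonzero weights lie between $2^{-b}$ and $2^{b+s+ns}$. Thus there are polynomially many classes, and all tables have polynomial size. □

This proof needs $c(y)$ to be independent of $a$. In a dense network that fails for every nontrivial set $A$.

## 6 Dense Networks

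Put $Z(F)=\sum_xF(x)e^{H(x)}$. Since $P(F)=Z(F)/Z(1)$ and the constant query has width 1, it suffices to estimate $Z(F)$.

We set $\eta=c/\tau$ and $n_0=C\tau^4$, for absolute constants $c\le1\le C$ chosen in Lemma 4. If $n<2n_0$, we sum over all assignments. Assume from now on that $n\ge2n_0$.

### 6.1 Removing the Large Singular Values

**Lemma 3.** *In polynomial time we can write $\Theta=UV+D+M$ so that:*

- *$U\in\mathbb R^{n\times d}$ and $V\in\mathbb Z^{d\times n}$, where $d\le\tau^2/\eta^2$ and $|V_{ki}|\le\tau n^2/\eta+1$;*
- *$D$ is diagonal, $M$ has zero diagonal, and $\|M\|\le4\eta$;*
- *all rows and columns of $M$ have norm at most $2\tau/\sqrt n$, and $|M_{ji}|\le3\tau^2/(\eta n)$.*

We move the low-rank part into the query. The vector $Vx$ lies in a box of $n^{O(\tau^4)}$ integer points $v$, and

$$Z(F)=\sum_v\sum_xF(x)\,[Vx=v]\,\exp\Big(\sum_j\ell_j^v\big(x_j,(Mx)_j\big)\Big),$$

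where $\ell_j^v(b,z)=\ell_j(b,\,z+(Uv)_j+D_{jj}b)$. These functions obey the same derivative bounds as $\ell_j$. By Lemma 2, $F\wedge[Vx=v]$ is prunable with width $r\,n^{O(\tau^4)}$.

It is enough to estimate each inner sum to relative error $\alpha$. We fix $v$ and reuse the names $F$, $\ell_j$ and $H$ for the new query and model, whose weight matrix is $M$. The inner sum is denoted by $Z$.

### 6.2 Halving the Network

Let $L=\lfloor\log_2(n/n_0)\rfloor$ and $R_0=[n]$. For $k=0,\dots,L-1$, give each node of $R_k$ a fresh uniform sign $\sigma_j$. Let $B_k$ be the nodes with sign $+1$, and let $R_{k+1}$ be the rest. Define

$$M_k=2^kM[R_k,R_k],\qquad H_k(x)=\sum_{j\in R_k}\ell_j\big(x_j,(M_kx)_j\big).$$

Thus $H_k$ is the subnetwork on $R_k$ with its weights scaled by $2^k$, and $H_0=H$.

**Lemma 4.** *For every constant $c_1\in(0,1)$, there are constants $c,C$ such that the following holds with probability at least $0.97$. We have $|R_L|\le200n_0$, and for all $k\le L$,*

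$$\|M_k\|\le c_1,\qquad\|M_k\|_F^2\le400\tau^2.\tag{1}$$

Fix a level $k<L$. Write $x_S$ for the vector on $R_k$ that agrees with $x$ on $S$ and is zero elsewhere. Each half gives its own estimate of the weighted sums $z=M_kx$:

$$z^+=2M_kx_{B_k},\qquad z^-=2M_kx_{R_{k+1}}.$$

In this notation, $H_{k+1}=\sum_{j\in R_{k+1}}\ell_j(x_j,z_j^-)$. We introduce two more functions:

$$G_k=\sum_{j\in B_k}\ell_j(x_j,z_j^+),$$

$$K_k=\sum_{j\in R_k}\ell_j(x_j,z_j^-)+\sum_{j\in R_{k+1}}\ell_j'(x_j,z_j^-)\,(z_j^+-z_j^-).$$

The function $G_k$ depends only on the variables in $B_k$, and is used only in the analysis. The function $K_k$ is used by the algorithm. Once $R_{k+1}$ has an assignment $u$, the vector $z^-$ is fixed and $z^+$ is linear in the remaining variables. Hence

$$K_k=\phi_0^u+\sum_{i\in B_k}\phi_i^u(x_i)\tag{2}$$

for an easily computed constant $\phi_0^u$ and functions $\phi_i^u$. In other words, given $u$, the weight $e^{K_k}$ is a product measure on $B_k$.

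Both $H_{k+1}+G_k$ and $K_k$ approximate $H_k$. To see this, put

$$\zeta=M_k\,\mathrm{diag}(x)\,\sigma,\qquad g_j=\ell_j'(x_j,z_j),\qquad\xi=\sum_{j\in R_k}\sigma_jg_j\zeta_j.$$

Then $z^\pm=z\pm\zeta$, so $H_{k+1}+G_k=\sum_{j\in R_k}\ell_j(x_j,z_j+\sigma_j\zeta_j)$. Taylor's theorem gives

$$|H_{k+1}+G_k-H_k-\xi|\le\tfrac12|\zeta|^2.$$

The first sum in $K_k$ is within $\frac12|\zeta|^2$ of $H_k-\sum_{j\in R_k}g_j\zeta_j$. The second is within $2|\zeta|^2$ of $2\sum_{j\in R_{k+1}}g_j\zeta_j$. Therefore

$$|K_k-H_k+\xi|\le\tfrac52|\zeta|^2.$$

Let $e_k(x)=|\xi|+3|\zeta|^2$ and $\Delta(x)=\sum_{k<L}e_k(x)$. Telescoping over the levels shows that, for every $x$ and every $k<L$,

$$\Big|H_k+\sum_{l<k}G_l-H\Big|\le\Delta,\qquad\Big|K_k+\sum_{l<k}G_l-H\Big|\le\Delta.\tag{3}$$

For fixed $x$, both $\xi$ and $|\zeta|^2$ are quadratic forms in the random signs, with small operator norm. This yields the following bound, which holds for any query, prunable or not.

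**Lemma 5.** *Let $c_1$ be a sufficiently small absolute constant. There is $\Gamma=n^{O(\tau^2)}$ such that, with probability at least $0.96$, we have $|R_L|\le200n_0$ and*

$$\sum_xF(x)\,e^{H(x)+\Delta(x)}\le\Gamma Z.\tag{4}$$

### 6.3 Growing the Network

Algorithm 2 starts with the smallest subnetwork and reverses the halvings. Every call to Thin uses the parameter $\epsilon$ given by

$$\Lambda=40\Gamma/\alpha,\qquad\epsilon=\alpha/(40n\Lambda\Gamma).$$

**Algorithm 2** Grow

1. Draw $R_1,\dots,R_L$, and give up if $|R_L|>200n_0$. Let $\omega$ be the complete table of $e^{H_L}$ on $R_L$.
2. For $k=L-1,\dots,0$:
   - **(a)** For each entry $u$ of $\omega$, start a separate table with the single entry $u$, of weight $\omega(u)\exp(\phi_0^u-H_{k+1}(u))$. For each $i\in B_k$ in increasing order, extend every entry by both values of $x_i$, multiply its weight by $\exp(\phi_i^u(x_i))$, and apply Thin to that table.
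   - **(b)** Pool these tables and multiply each weight by $e^{H_k-K_k}$. Apply Thin to the pooled table, and call the result $\omega$.
3. Return $\hat Z=\omega(F)$.

**Theorem 2.** *Let $P$ be a dense network of strength $\tau$, and let $F$ be prunable with width $r$. With probability $1-\delta$, we can approximate $P(F)$ within a factor $1\pm\alpha$ in time*

$$n^{O(\tau^4)}\cdot\mathrm{poly}\big(|F|,\,r,\,\beta,\,1/\alpha,\,\log(1/\delta)\big).$$

*Proof.* By Section 6.1, it suffices to analyze one run of Grow. Fix halvings that satisfy Lemma 5. All expectations below are over the calls to Thin.

*Rounds.* Run the separate tables of step (a) in parallel, and write $\omega$ for their union. A *round* is either the addition of one variable in step (a) or one execution of step (b). There are at most $2n$ rounds.

To each round we attach a function $W$ of the variables assigned so far and a function $\Psi$ of the full assignment. In step (a), when $I\subseteq B_k$ has been assigned, let

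$$W=\exp\Big(\phi_0^u+\sum_{i\in I}\phi_i^u(x_i)\Big),\qquad\Psi=\exp\Big(\sum_{i\in B_k\setminus I}\phi_i^u(x_i)+\sum_{l<k}G_l\Big).$$

In step (b), let $W=e^{H_k}$ and $\Psi=\exp(\sum_{l<k}G_l)$. Before the first round, let $W=e^{H_L}$. These functions have three properties.

- **(i)** A round extends entries in all possible ways, multiplies their weights by $W_{\rm new}/W_{\rm old}$, and thins. By Lemma 1 and induction, $\mathrm E\,\omega(a)=W(a)$ both before and after the thinning.
- **(ii)** By (2) and (3), $e^{H-\Delta}\le W\Psi\le e^{H+\Delta}$.
- **(iii)** For a fixed completion $y$, the value $\Psi(a,y)$ is the same for all entries $a$ in any one call to Thin. Indeed, the blocks $B_l$ with $l<k$ are still unassigned, and in step (a) all entries of a call share the same $u$.

*Accuracy.* Call $x$ *good* if $e^{\Delta(x)}\le\Lambda$, and split $Z=Z_{\rm good}+Z_{\rm bad}$ accordingly. By (4), $Z_{\rm bad}\le\Gamma Z/\Lambda$. In each round, define

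$$h(a)=\frac1{W(a)}\sum_{y:\,(a,y)\text{ good}}F(a,y)\,e^{H(a,y)},\qquad\bar h(a)=\Lambda\sum_yF(a,y)\,\Psi(a,y).$$

We follow the quantity $Y=\omega(h)$ through the run. Initially $Y=Z_{\rm good}$. Extending and reweighting the entries leaves $Y$ unchanged, because the factors $W_{\rm new}$ cancel. Only thinning changes it.

By (ii), $0\le h\le\bar h$. By (iii), $\bar h$ has the form required by Lemma 1 within each call to Thin. Apply that lemma to each call in a round, conditionally on the past, and sum over the calls. By (i), (ii) and (4), the expected absolute change of $Y$ in the round is at most

$$\epsilon\,\mathrm E\,\omega(\bar h)=\epsilon\Lambda\sum_xF(x)W(x)\Psi(x)\le\epsilon\Lambda\Gamma Z.$$

After the last round, $W=e^H$. So $\hat Z-Y$ is the total weight of the satisfying entries that are not good. This is nonnegative and has mean $Z_{\rm bad}$. Altogether,

$$\mathrm E|\hat Z-Z|\le2n\epsilon\Lambda\Gamma Z+2\Gamma Z/\Lambda=\alpha Z/10.$$

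Thus the error exceeds $\alpha Z$ with probability at most $0.1$. Including Lemma 5 and the size cutoff, the run fails with probability at most $0.15$.

*Running time.* We have $|\ln W|\le\mathrm{poly}(n,\tau,\beta)$, and every stored entry has $1\le\omega(a)/W(a)\le2^{2n^2}$. Each call to Thin therefore sees polynomially many classes. Whatever its input, its expected output size is at most some

$$N_0=n^{O(\tau^4)}\,\mathrm{poly}(r,\beta,1/\alpha).$$

Step (a) runs at most $2^{200n_0}$ tables at the first level, and at most $N_0$ in expectation at each later level. The expected total output of Thin is at most $2nN_0(N_0+2^{200n_0})$, which gives the stated time. □

Lemma 2 lets us conjoin evidence with the query, so conditional probabilities follow by taking a ratio.

**Corollary 1.** *The probability of an extended DNF, given any evidence of positive probability, has an FPRAS on polytrees and on dense networks of any fixed strength. In particular, this holds for threshold DNFs with weights written in binary.*

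Fixing variables one at a time also gives an approximate sampler for $P(\cdot\mid F)$ (Jerrum et al., 1986).

This sampler extends Corollary 1 to larger Bayesian networks with weights $O(1/n)$, provided the variables of each term have $O(n)$ ancestors, counting themselves. For each term, estimate and sample on its ancestors, and draw the other nodes in topological order. Then combine the terms by the method of Karp et al. (1989), as Dworkin et al. do. Each trial of that method succeeds with probability $\Omega(1/k)$, so sampling error $O(\alpha/k)$ is harmless. A two-layer network with $n$ inputs may thus have any number of outputs, if each term reads $O(n)$ of them.

## 7 Lower Bounds

We first show that the width measures what any one-way message must carry. The *non-redundancy* $r^*(F)$ is the largest $m$ for which some set $A$ admits partial assignments $a_1,\dots,a_m$ and completions $y_1,\dots,y_m$ with $F(a_i,y_j)=[i=j]$.

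In the *message problem* for $A$, one party knows a distribution on $\{0,1\}^A$ with $b$-bit probabilities, where $b\ge n$. It sends one message to a second party, who knows an independent distribution on the other variables and must approximate $P(F)$.

**Theorem 3.** *Let $F$ be satisfiable. Ignoring running time, the least width of a pruning rule for $F$ is $r^*(F)$. For every $A$, messages of $r^*(F)\,\mathrm{poly}(n,b,1/\alpha)$ bits give relative error $\alpha$. For some $A$, even deciding whether $P(F)>0$ requires $\Omega(r^*(F))$ bits.*

This is a statement about communication, and a query of large width may still be tractable by other means. The next theorem shows, however, that the two natural relaxations of Theorem 2 fail.

**Theorem 4.** *Approximating $P(F)$ within a factor 2 is NP-hard in each of these cases.*

1. *$P$ is a two-layer sigmoid network of strength 1, and $F$ is prunable with width 2 on every prefix of one fixed variable order.*
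2. *$P$ is a dense network of strength $n^\gamma$, for any fixed $\gamma>0$, and $F$ is a conjunction.*

Both theorems are proved in the appendix.

## 8 Future Work

The exponent in Theorem 2 is large, and we make no claim that the algorithm is practical. It would be useful to know whether the dependence on $\tau$ can be moved out of the exponent. Our comparison also needs the weight matrix to have bounded Frobenius norm. It does not reach random weights of order $1/\sqrt n$, even when their operator norm is small, and we do not know whether all prunable queries remain tractable there.

## Technical Appendix

**Proof of Lemma 1.** Part 1 is immediate.

For part 2, suppose $a\in S_i$ and $F(a,y)=1$. The entry $a$ was present when each of $S_1,\dots,S_i$ was chosen. So each of these disjoint layers contains some $a'$ with $F(a',y)=1$, and $\omega(a')\ge\omega(a)/2$ because $a'$ is in the same class. Thus, for every $y$,

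$$\omega(a)F(a,y)\le\frac2i\sum_{a'}\omega(a')F(a',y).$$

Multiplying by $c(y)$ and summing gives $\omega(a)\bar h(a)\le(2/i)\,\omega(\bar h)$. When $p_a<1$, we have $1/p_a=i/t$. Hence

$$\mathrm{Var}\,\omega'(h)\le\sum_{a:\,p_a<1}\frac{\omega(a)^2\bar h(a)^2}{p_a}\le\frac2t\,\omega(\bar h)^2\le\epsilon^2\omega(\bar h)^2,$$

and part 2 follows from the Cauchy–Schwarz inequality.

For part 3, a class has at most $2^n$ layers. So $1/p_a\le2^n$, and the class keeps at most $\sum_{i\le2^n}rt/i\le rt(n+1)$ entries in expectation. □

**Proof of Lemma 2.** For part 1, divide the list according to the partial sum $Va$, and prune each part. An entry is then represented by entries with the same partial sum.

For part 2, to conjoin literals, discard the entries that contradict them and prune the rest. If none remain, any one entry represents the list. For a disjunction, take the union of the lists pruned for the individual terms.

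For part 3, it remains to prune $[w\cdot x\ge q]\wedge[p(x)\ne0]$ with width $m$. Let $\chi(a)\in\{0,1\}^m$ record which conjunctions of $p$ are consistent with $a$. For fixed $y$, the value $p(a,y)$ is a linear function of $\chi(a)$ over the field of coefficients.

Scan the list in decreasing order of $w\cdot a$, and keep an entry if its vector is outside the span of those already kept. At most $m$ entries are kept. Suppose $(a,y)$ satisfies both conditions. Then $\chi(a)$ is a combination of vectors $\chi(a')$ of kept entries with $w\cdot a'\ge w\cdot a$. One of these has $p(a',y)\ne0$, and $(a',y)$ meets the threshold as well. If nothing was kept, any one entry represents the list. □

**Proof of Lemma 3.** Write the singular value decomposition as $\Theta=\sum_ks_ku_kv_k^\top$, and let $\Theta'$ be the sum of the $d$ terms with $s_k>\eta$. Since $\|\Theta\|_F\le\tau$, we have $d\le\tau^2/\eta^2$. Also $\|\Theta-\Theta'\|\le\eta$.

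The matrix $\Theta-\Theta'$ arises from $\Theta$ by an orthogonal projection of the columns, and also by one of the rows. Its rows and columns therefore have norm at most $\tau/\sqrt n$. By the Cauchy–Schwarz inequality,

$$|\Theta'_{ji}|\le\frac1\eta\Big(\sum_ks_k^2u_{kj}^2\Big)^{1/2}\Big(\sum_ks_k^2v_{ki}^2\Big)^{1/2}\le\frac{\tau^2}{\eta n},$$

because the two square roots are the norms of a row and a column of $\Theta$. So the entries of $\Theta-\Theta'$ are at most $2\tau^2/(\eta n)$ in absolute value.

Let $U$ have columns $(\eta/n^2)u_k$. Let $V$ have rows $(n^2/\eta)s_kv_k^\top$, rounded to integers. Since $d\le n$, we get $\|UV-\Theta'\|_F\le\eta/n$. Thus $\Theta-UV$ meets the claimed row, column and entry bounds, and has operator norm at most $2\eta$. Moving its diagonal into $D$ at most doubles the operator norm. □

**Proof of Lemma 4.** We have $n_0\le n2^{-L}<2n_0$. By Markov's inequality, $|R_L|>200n_0$ has probability at most $0.01$.

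Any $m$ distinct nodes of $R_k$ all survive to $R_{k+1}$ with probability $2^{-m}$. Since $M$ has zero diagonal, $\|M_k\|_F^2$ is a nonnegative martingale, and it starts at no more than $4\tau^2$. By Doob's maximal inequality, it ever exceeds $400\tau^2$ with probability at most $0.01$.

For the operator norm, use

$$\|M_k\|^4\le Q_k:=\mathrm{tr}\big((M_k^\top M_k)^2\big)=16^k\sum_{i,i',j,j'\in R_k}M_{ji}M_{ji'}M_{j'i}M_{j'i'}.$$

In a nonzero term, $\{i,i'\}$ and $\{j,j'\}$ are disjoint. A term with four distinct indices is a martingale in $k$. Every other term has $i=i'$ or $j=j'$, and is nonnegative. At each step its conditional expectation doubles if it has three distinct indices, and quadruples if it has two.

Hence $Q_k$ is a nonnegative submartingale. Using $Q_0\le\|M\|^2\|M\|_F^2$ and Lemma 3,

$$\begin{aligned}\mathrm EQ_L&\le Q_0+2^L\Big[\sum_i\Big(\sum_jM_{ji}^2\Big)^2+\sum_j\Big(\sum_iM_{ji}^2\Big)^2\Big]+4^L\sum_{i,j}M_{ji}^4\\&\le64\eta^2\tau^2+\frac{32\tau^4}{n_0}+\frac{36\tau^6}{\eta^2n_0^2}=64c^2+\frac{32}C+\frac{36}{c^2C^2}.\end{aligned}$$

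Choose $c$ small and then $C$ large, so that this is at most $c_1^4/100$. By Doob's inequality, $\max_kQ_k>c_1^4$ has probability at most $0.01$. □

**Proof of Lemma 5.** We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). There is an absolute constant $c_2>0$ such that, for every real square matrix $J$, independent uniform signs $\sigma$, and $s>0$,

$$\Pr\big[|\sigma^\top J\sigma-\mathrm{tr}J|>s\big]\le2\exp\Big(-c_2\min\Big\{\frac{s^2}{\|J\|_F^2},\frac s{\|J\|}\Big\}\Big).$$

If $\|J\|\le c_2/2$, integrating this bound against $e^s$ gives, for an absolute constant $C_2$,

$$\mathrm E\exp|\sigma^\top J\sigma-\mathrm{tr}J|\le1+2\int_0^\infty\big(e^{s-c_2s^2/\|J\|_F^2}+e^{-s}\big)\,ds\le e^{C_2(1+\|J\|_F^2)}.\tag{5}$$

Take $c_1=\min(1/2,\,c_2/12)$. Fix $x$, and condition on sets $R_0,\dots,R_k$ for which $M_k$ satisfies (1). The numbers $g_j$ are then fixed, since $z=M_kx$ does not depend on the new signs. We have $\xi=\sigma^\top J_1\sigma$ and $|\zeta|^2=\sigma^\top J_2\sigma$, where

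$$J_1=\mathrm{diag}(g)\,M_k\,\mathrm{diag}(x),\qquad J_2=\mathrm{diag}(x)\,M_k^\top M_k\,\mathrm{diag}(x).$$

Both matrices have operator norm at most $c_1$ and Frobenius norm at most $20\tau$. Also $\mathrm{tr}J_1=0$ and $\mathrm{tr}J_2\le400\tau^2$. Applying (5) to $2J_1$ and $6J_2$ gives, for an absolute constant $C_3$,

$$\mathrm E\,e^{e_k(x)}\le\big(\mathrm E\,e^{2|\xi|}\;\mathrm E\,e^{6|\zeta|^2}\big)^{1/2}\le e^{C_3\tau^2}.$$

Let $I_k$ indicate that $M_k$ satisfies (1). It is determined before the signs at level $k$ are drawn. Conditioning level by level, starting from the last, we get

$$\mathrm E\prod_{k<L}I_k\,e^{e_k(x)}\le e^{C_3\tau^2L}\quad\text{for every }x.$$

Multiply by $F(x)e^{H(x)}$, sum over $x$, and put $\Gamma=100e^{C_3\tau^2L}$. By Markov's inequality, the probability that all $I_k$ equal 1 while (4) fails is at most $0.01$. Lemma 4 accounts for the remaining $0.03$. □

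**Proof of Theorem 3.** Let $S'$ be a minimal sublist representing $S$. By minimality, each $a\in S'$ has a completion that satisfies $F$ with $a$ and with no other member of $S'$. Thus $|S'|\le r^*(F)$. Conversely, no proper sublist of $a_1,\dots,a_m$ represents that list.

For the upper bound on messages, the sender thins its distribution with $\epsilon=\alpha/10$ and sends the table. Lemma 1 applies with $c$ equal to the receiver's distribution.

For the lower bound, let the sender's distribution have support $\{a_i:i\in I\}$, and let the receiver's be concentrated on $y_j$. Then $P(F)>0$ exactly when $j\in I$. (One extra bit handles the case $I=\emptyset$.) This is the indexing problem, for which one-way protocols with error at most $1/3$ need $\Omega(m)$ bits (Kremer et al., 1999). □

**Proof of Theorem 4.** Both parts reduce from maximum cut in a graph with $k\ge2$ vertices and $m$ edges.

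For part 1, let $q=k+m$, $s=20q^3$ and $n=qs$. Each vertex gets a block of $s$ uniform inputs. Each edge $uv$ gets a block of $s$ logistic outputs, with bias $-1/q$ and weight $1/n$ from every input in the blocks of $u$ and $v$.

The query says that every input block is constant, and that every output block consists of $s/2$ ones followed by $s/2$ zeros. When the variables are read block by block, a prefix that has not already failed needs only one bit of memory. So the width in that order is 2.

If the input blocks have values $b_u$, the outputs of edge $uv$ receive $z=(b_u+b_v-1)/q$. They show the required pattern with probability $2^{-s}\cosh(z/2)^{-s}$. Therefore

$$2^nP(F)=\sum_{b\in\{0,1\}^k}\rho^{\,\mathrm{uncut}(b)},\qquad\rho=\cosh\big(1/(2q)\big)^{-s}\le e^{-2q}.$$

If $\mu$ is the least number of uncut edges, this sum lies in $[\rho^\mu,2^k\rho^\mu]$. Since $2^{k+2}<e^{2q}$, a factor-2 approximation determines $\mu$.

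For part 2, let $\tau=2k^2$, and take $n$ to be a polynomially large multiple of $k$ with $n^\gamma\ge\tau$. Give each vertex a block of $n/k$ variables. Let $\ell_j(b,z)=(1-b)z$. Let $\Theta_{ji}=\tau/n$ when $i$ and $j$ lie in adjacent blocks, and $0$ otherwise. If $\bar x_u$ is the mean of block $u$, then

$$H(x)=2n\sum_{uv}\big[\bar x_u(1-\bar x_v)+\bar x_v(1-\bar x_u)\big],$$

where the sum is over edges. By multilinearity, $\max H$ is $2n$ times the maximum cut. Let $F$ be the conjunction $x=0$. Then $-\ln P(F)=\ln\sum_xe^{H(x)}$ lies between $\max H$ and $\max H+n\ln2$. A factor-2 approximation again determines the maximum cut. □
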